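# Mean-Deviation Analysis Without Scale Invariance, Convexity, or Risk Aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous monotone weak order on $\mathcal L^p$, $1\le p\le\infty$, is shown to be representable by a nondecreasing function of the mean and of one monetary utility (the negative of a monetary risk measure) if and only if adding a sure amount never strictly reverses the ranking of two outcomes with equal means. This extends the mean-deviation theorem of Grechuk, Molyboha, and Zabarankin by removing its axioms of scale invariance, diversification, risk aversion, and finiteness, while still allowing wealth effects. The deviation is constructed explicitly and is minimal. It is convex for convex preferences, and the construction yields a general deviation measure under the original axioms. For bounded outcomes, a dominance version of the result needs neither completeness nor continuity. For outcomes that are positive, bounded, and bounded away from zero, a parallel result holds with scaling in place of shifts.

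**KEY WORDS:** mean-deviation analysis, theory of choice, monetary risk measures, monotonicity, wealth effects

## 1. INTRODUCTION

Risky projects are commonly summarized by two numbers, an expected value and a figure for risk. When does such a summary lose nothing, and can the figure for risk be chosen so that improving a project never makes it look riskier?

Suppose, for illustration, that a water authority compares two flood defenses with the same expected net value. One leaves frequent moderate damage, and the other leaves rare severe damage. The authority may rank the designs one way for a pilot scheme and the other way for a whole river basin. The expected value it will give up for safety may also depend on its reserves. The first feature excludes a positively homogeneous measure of deviation, and the second excludes ranking by a single monetary risk measure. This work determines when such choices are nevertheless governed by the mean and one monetary risk measure.

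Mean-variance analysis$^{(1)}$ violates monotonicity. Grechuk, Molyboha, and Zabarankin$^{(2)}$ axiomatized the monotone preferences of the form $V(E[X],\mathcal D(X))$, where $\mathcal D$ is a general deviation measure.$^{(3)}$ After a normalization, their theorem says that $\mathcal R=\mathcal D-E$ is a coherent risk measure$^{(4)}$ and that the preference is monotone in the pair $(E,-\mathcal R)$. They assume risk aversion, a diversification axiom, and invariance of equal-mean comparisons under both shifts and scaling.

Quiggin and Chambers$^{(5)}$ had earlier related such invariance to two-parameter models. Further axiomatizations are due to Chambers and Quiggin,$^{(6)}$ who allow nonlinear means, Chambers et al.,$^{(7)}$ and Schoch.$^{(8)}$ These models use a positively homogeneous risk index. Grant and Polak$^{(9)}$ dispense with homogeneity but exclude wealth effects, measured in utility. Han, Wang, and Wu$^{(10)}$ retain homogeneity and characterize the models of Ref. 2 that have no wealth effects. Han et al.$^{(11)}$ characterize monotone functions of the mean and one particular risk measure, the expected shortfall. Invariance of equal-mean comparisons also appears in the measurement of inequality.$^{(12,13)}$

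If equal-mean comparisons are shift invariant, a certainty equivalent $U$ is plainly a function of $E[X]$ and of the index $-U(X-E[X])$. The difficulty is to find an index $\mathcal D$ for which $E-\mathcal D$ is monotone *and* $U$ is monotone in $(E,E-\mathcal D)$. The arguments of Refs. 2 and 10 obtain this from homogeneity and subadditivity. We know of no earlier result that allows wealth effects and does without these two properties.

We have two goals: (i) to construct such an index from a single necessary and sufficient axiom, and (ii) to identify what the remaining axioms of Ref. 2 add. The idea behind (i) is that each upper contour set of the preference defines a deviation, and that all these deviations can be merged by taking the supremum of their *increments*. For continuous monotone weak orders, the results are summarized as follows, with reversals referring to pairs with equal means.

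$$
\begin{array}{lcl}
\textit{no reversal under shifts} & \Leftrightarrow & \textit{mean and a monetary risk measure}\\
\textit{the same, with convex preferences} & \Rightarrow & \textit{mean and a convex risk measure}\\
\textit{no reversal under shifts and scaling} & \Leftrightarrow & \textit{mean and a homogeneous monetary risk measure}\\
\textit{axioms of Ref. 2} & \Rightarrow & \textit{mean and a coherent risk measure}
\end{array}
$$

Section 2 lists the basic axioms, and Section 3 introduces the new one. Section 4 constructs the deviation and proves the main result, Proposition 5. Section 5 applies it to risk indices, group choice, and portfolio selection. Two proofs are placed in the Appendix.

## 2. BASIC AXIOMS OF CHOICE

Outcomes are random variables (r.v.'s) in $\mathcal L^p=\mathcal L^p(\Omega,\mathcal M,\mathbb P)$, where $p\in[1,\infty]$ is fixed. The probability space is arbitrary unless stated otherwise, and it is atomless in all examples. Inequalities between r.v.'s hold almost surely, $\inf X$ is the essential infimum, and $[x]_\pm=\max\{0,\pm x\}$. For a relation $\succeq$, the symbols $\succ$ and $\sim$ denote its asymmetric and symmetric parts. We keep the axiom numbers of Ref. 2.

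**Axiom 1 (weak order):** $\succeq$ is complete and transitive.

**Axiom 2 (monotonicity):** $X\ge Y$ implies $X\succeq Y$, and $C_1\succ C_2$ for constants $C_1>C_2$.

**Axiom 3 (continuity):** The sets $\{Y:Y\succeq X\}$ and $\{Y:X\succeq Y\}$ are closed in $\mathcal L^p$ for each $X$.

The next two axioms are not assumed in the main result. We call $Y$ a *mean-preserving spread* of $X$ if $E[X]=E[Y]$ and $E[X-k]_+\le E[Y-k]_+$ for all $k\in\mathbb R$, where $E[\cdot]_+$ denotes the expected positive part.

**Axiom 4 (finiteness):** Each $X$ satisfies $C_1\succeq X\succeq C_2$ for some constants $C_1,C_2$.

**Axiom 5 (risk aversion):** $X\succeq Y$ whenever $Y$ is a mean-preserving spread of $X$.

The strict form of A5 also requires $E[X]\succ X$ for nonconstant $X$.

Throughout, $\Lambda$ is a subgroup of the multiplicative group $(0,\infty)$. It lists the changes of scale under consideration. The principal case is $\Lambda=\{1\}$, whereas Ref. 2 corresponds to $\Lambda=(0,\infty)$.

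**Definition 1:** A functional $u:\mathcal L^p\to\mathbb R$ is *monetary* if $u(0)=0$, $u(X+C)=u(X)+C$ for constants $C$, and $u(X)\ge u(Y)$ for $X\ge Y$. A functional $\Phi$ is *$\Lambda$-homogeneous* if $\Phi(\lambda X)=\lambda\Phi(X)$ for all $\lambda\in\Lambda$.

Thus, $u$ is monetary exactly when $-u$ is a normalized monetary risk measure.$^{(14)}$ Monetary functionals are 1-Lipschitz on $\mathcal L^\infty$.

We fix a continuous, $\Lambda$-homogeneous, monetary functional $M$ on $\mathcal L^p$, call it the *mean*, and write $\overline X=X-M(X)$. The main example is $M=E$. Other choices, such as the lower median on $\mathcal L^\infty$, require no additional work, and a nonlinear $M$ is used in Proposition 7.

## 3. INVARIANCE IN MODELS OF RATIONAL CHOICE

The model of Ref. 2 rests on two further axioms.

**Axiom 10 (diversification):** If $X$ and $Y$ are comonotone, $E[X]=E[Y]$, and $X\sim Y$, then $\theta X+(1-\theta)Y\succeq Y$ for $\theta\in[0,1]$.

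**Axiom 11 (shift and scale invariance):** If $E[X]=E[Y]$, $\lambda>0$, and $C\in\mathbb R$, then $X\succeq Y\Leftrightarrow\lambda X+C\succeq\lambda Y+C$.

A *deviation measure*$^{(3)}$ is a shift-invariant, positively homogeneous, subadditive functional that vanishes on constants and is positive elsewhere. It is *lower range dominated* if $\mathcal D(X)\le E[X]-\inf X$ for all $X$.

For atomless $\Omega$ and $p=2$, Proposition 7 of Ref. 2 states that A1–A4, strict A5, A10, and A11 hold if and only if $\succeq$ is represented by $V(E[X],\mathcal D(X))$, where:

- $\mathcal D$ is a continuous law-invariant deviation measure, and the supremum $K$ of $\mathcal D(X)/(E[X]-\inf X)$ over nonconstant $X$ is finite;
- $V$ is continuous, strictly increasing in $m$, and strictly decreasing in $d$, with $V(m,0)=m$ and

$$V(m,d)\le V(m+a,d+aK),\qquad a\ge0.\tag{1}$$

The scaling part of A11 excludes some very regular preferences.

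**Example 1 (dependence on scale and wealth):** Let $\varphi(z)=(\sqrt{1+z^2}-1)/2$ and $\mathcal D(X)=E[\varphi(X-E[X])]$, and let $\succeq$ be represented by
$$E[X]^3+(E[X]-\mathcal D(X))^3.$$
Then A1–A4, strict A5, and A10 hold, and A11 holds for $\lambda=1$. However, scaling strictly reverses an equal-mean comparison, and $\succeq$ has wealth effects.

*Detail.* Since $|\varphi'|\le1/2$, the functional $\mathcal D$ is continuous, and $\mathcal D(Y)-\mathcal D(X)\le E[Y-X]$ for $Y\ge X$. The listed axioms follow from this, from the strict convexity of $\varphi$, and from the fact that equal-mean outcomes are ranked by $\mathcal D$.

Let $X_0=\pm1$ with probabilities $1/2$. Let $Y_0=\pm3$ with probabilities $1/8$, and $Y_0=0$ otherwise. For centered bounded $X$, we have $\mathcal D(\lambda X)/\lambda^2\to E[X^2]/4$ as $\lambda\to0$, and $\mathcal D(\lambda X)/\lambda\to E|X|/2$ as $\lambda\to\infty$. Hence $\lambda X_0\succ\lambda Y_0$ for small $\lambda$, and $\lambda Y_0\succ\lambda X_0$ for large $\lambda$. Finally, if $E[X]=0$ and $\mathcal D(X)=2$, then $X+1\sim0$ but $-1\succ X$. □

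We replace A4, A5, A10, and A11 by one axiom.

**Axiom 12 (no reversal):** If $M(X)=M(Y)$, then either
$$\lambda X+C+\epsilon\succeq\lambda Y+C\quad\text{for all }\lambda\in\Lambda,\ C\in\mathbb R,\ \epsilon>0,\tag{2}$$
or the same holds with $X$ and $Y$ interchanged.

This wording accommodates incomplete and discontinuous preferences. Under the basic axioms it simplifies.

**Proposition 1:** If $\succeq$ is transitive and satisfies A2 and A3, then (2) is equivalent to the same statement with $\epsilon=0$. Under A1–A3, axiom A12 is equivalent to
$$M(X)=M(Y),\ X\succ Y\quad\Rightarrow\quad\lambda X+C\succeq\lambda Y+C\ \text{ for all }\lambda\in\Lambda,\ C\in\mathbb R.\tag{3}$$

*Proof.* By A3, we may let $\epsilon\to0$, and by A2 and transitivity, we may restore $\epsilon$. So take $\epsilon=0$ in A12. If $X\succ Y$, the second alternative fails, which gives (3).

Conversely, assume (3), and suppose that the second alternative fails for an equal-mean pair. Then $\lambda_0X+C_0\succ\lambda_0Y+C_0$ for some $\lambda_0\in\Lambda$ and $C_0$. The maps $x\mapsto\lambda x+C$, $\lambda\in\Lambda$, form a group, so (3) applied to this pair gives the first alternative. □

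For $\Lambda=\{1\}$, condition (3) says only that a change in wealth cannot turn a strict preference between equal-mean outcomes into the opposite strict preference. This does not follow from A1–A5. With $X_0$ and $Y_0$ as in Example 1, an expected utility maximizer with utility $x-[x]_-$ has $Y_0\succ X_0$ and $X_0+1\succ Y_0+1$.

## 4. MEAN-DEVIATION ANALYSIS WITH MONETARY DEVIATIONS

### 4.1 Monetary deviations

**Definition 2:** A functional $\mathcal D:\mathcal L^p\to\mathbb R$ is a *monetary deviation* if $M-\mathcal D$ is monetary. Equivalently, $\mathcal D(0)=0$, $\mathcal D(X+C)=\mathcal D(X)$, and
$$\mathcal D(Y)-\mathcal D(X)\le M(Y)-M(X)\quad\text{whenever }Y\ge X.\tag{4}$$

A monetary deviation is 2-Lipschitz on $\mathcal L^\infty$. It may be negative, since risk aversion is not assumed.

**Definition 3:** A functional $\mathcal D$ *controls* a functional $G$ if
$$G(Y)-G(X)\le[\mathcal D(Y)-\mathcal D(X)]_+\quad\text{for all }X,Y,\tag{5}$$
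that is, if $G$ is a nondecreasing 1-Lipschitz function of $\mathcal D$. Given a family $\mathcal G$ of functionals, write $X\trianglelefteq Y$ if $G(X)\le G(Y)$ for all $G\in\mathcal G$. The family is *comonotone* if $\trianglelefteq$ is complete.

Two monetary deviations that control each other have the same increments and therefore coincide.

We need one monetary deviation that controls a whole comonotone family. It is classical that two comonotone functions are controlled by their sum,$^{(15)}$ but neither the sum nor the pointwise maximum serves this purpose.

**Example 2:** On $\mathcal L^\infty$ with $M=E$, let $\mathcal D_0(X)=E[X]-\inf X$. The monetary deviations $G_1=\min\{\mathcal D_0,2\}$ and $G_2=[\mathcal D_0-1]_+$ are comonotone. Their sum exceeds $\mathcal D_0$ where $\mathcal D_0=2$, so it violates (4). Their maximum is constant where $2\le\mathcal D_0\le3$, so it does not control $G_2$.

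The following construction adapts the usual definitions of the length of a curve and of the supremum of a family of measures. It preserves (4) because every chain can be moved onto a line segment.

**Proposition 2:** Let $\mathcal G$ be a nonempty comonotone family of monetary deviations on $\mathcal L^\infty$. There is a monetary deviation $\mathcal D$ on $\mathcal L^\infty$ such that:

(a) $\mathcal D(X)\le\mathcal D(Y)$ if and only if $X\trianglelefteq Y$.

(b) $\mathcal D$ controls every $G\in\mathcal G$, and any functional that controls every $G\in\mathcal G$ controls $\mathcal D$.

(c) If $\lambda^{-1}G(\lambda\,\cdot)\in\mathcal G$ for all $G\in\mathcal G$ and $\lambda\in\Lambda$, then $\mathcal D$ is $\Lambda$-homogeneous.

(d) If every $G\in\mathcal G$ is convex, then so is $\mathcal D$.

*Proof.* Call two r.v.'s *equivalent* if every $G\in\mathcal G$ takes the same value at both. For $X\trianglelefteq Y$, define
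$$\delta(X,Y)=\sup_{G\in\mathcal G}\,(G(Y)-G(X)),\qquad \ell(X,Y)=\sup\sum_{i=1}^n\delta(X_{i-1},X_i),\tag{6}$$
where the second supremum is over all finite chains $X=X_0\trianglelefteq X_1\trianglelefteq\dots\trianglelefteq X_n=Y$.

*Step 1: moving a chain onto a segment.* Let $Z_t=X+t(Y-X)$. We claim that for any such chain there are $0=t_0\le t_1\le\dots\le t_n=1$ with $Z_{t_i}$ equivalent to $X_i$.

Suppose that $t_{i-1}$ has been found and $i<n$. The sets
$$\{t\in[t_{i-1},1]:Z_t\trianglelefteq X_i\}\quad\text{and}\quad\{t\in[t_{i-1},1]:X_i\trianglelefteq Z_t\}$$
are closed, because every $G$ is continuous. They contain $t_{i-1}$ and $1$, respectively, and they cover $[t_{i-1},1]$ by comonotonicity. By connectedness, they have a common point $t_i$. This proves the claim. Replacing $X_i$ by $Z_{t_i}$ leaves the sum in (6) unchanged.

*Step 2: bounds on $\ell$.* We have $\delta(Z_{t_{i-1}},Z_{t_i})\le2(t_i-t_{i-1})\|Y-X\|_\infty$, so $\ell(X,Y)$ is finite. If also $Y\ge X$, then $Z_{t_i}\ge Z_{t_{i-1}}$, and (4) gives $\delta(Z_{t_{i-1}},Z_{t_i})\le M(Z_{t_i})-M(Z_{t_{i-1}})$. Summing over $i$, we obtain
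$$\ell(X,Y)\le M(Y)-M(X)\quad\text{if }X\trianglelefteq Y\text{ and }Y\ge X.\tag{7}$$

*Step 3: definition of $\mathcal D$.* If $X\trianglelefteq Y\trianglelefteq Z$, then $\ell(X,Z)=\ell(X,Y)+\ell(Y,Z)$. Indeed, concatenating chains gives "$\ge$". For "$\le$", insert $Y$ into a chain from $X$ to $Z$. This is possible because $\trianglelefteq$ is complete, and it does not decrease the sum because $\delta$ satisfies the triangle inequality.

Also, $\ell(X,Y)=0$ for equivalent $X$ and $Y$, and $\ell(X,Y)\ge\delta(X,Y)>0$ for all other $X\trianglelefteq Y$. Put $\mathcal D(X)=\ell(0,X)$ if $0\trianglelefteq X$, and $\mathcal D(X)=-\ell(X,0)$ if $X\trianglelefteq0$. Additivity gives
$$\mathcal D(Y)-\mathcal D(X)=\ell(X,Y)\quad\text{for }X\trianglelefteq Y,$$
which proves (a).

Clearly $\mathcal D(0)=0$, and $\mathcal D(X+C)=\mathcal D(X)$ because $X+C$ and $X$ are equivalent. If $X\trianglelefteq Y$, then (4) follows from (7). Otherwise the left-hand side of (4) is negative, and the right-hand side is nonnegative. Thus $\mathcal D$ is a monetary deviation.

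*Step 4: parts (b) and (c).* Since $\ell\ge\delta$, the functional $\mathcal D$ controls every $G$. Let $\mathcal D'$ control every $G$, and let $\mathcal D(X)<\mathcal D(Y)$. In a chain from $X$ to $Y$, delete interior members until no two neighbors are equivalent. The sum does not change. Each remaining term is positive and so, by (5), is at most $\mathcal D'(X_i)-\mathcal D'(X_{i-1})$. Hence $\ell(X,Y)\le\mathcal D'(Y)-\mathcal D'(X)$, which proves (b).

In (c), the map $G\mapsto\lambda^{-1}G(\lambda\,\cdot)$ is a bijection of $\mathcal G$, since $\Lambda$ is a group. Multiplication by $\lambda$ therefore preserves $\trianglelefteq$ in both directions and multiplies $\delta$, $\ell$, and $\mathcal D$ by $\lambda$.

*Step 5: part (d).* Let $Z_t=Z+tN$ with $Z,N\in\mathcal L^\infty$. Since $\mathcal D$ is continuous, it suffices to prove that $2\mathcal D(Z_0)\le\mathcal D(Z_{-1})+\mathcal D(Z_1)$. This is clear if neither term on the right is below $\mathcal D(Z_0)$, so by symmetry assume $\mathcal D(Z_{-1})<\mathcal D(Z_0)$.

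Then $G_0(Z_{-1})<G_0(Z_0)$ for some $G_0\in\mathcal G$. By convexity, $G_0(Z_t)$ is strictly increasing on $[0,1]$, and hence $Z_s\trianglelefteq Z_t$ for $0\le s\le t\le1$. By Step 1, a chain from $Z_{-1}$ to $Z_0$ may be taken to be $(Z_{t_i})$ with $-1=t_0\le\dots\le t_n=0$. Then $(Z_{t_i+1})$ is a chain from $Z_0$ to $Z_1$. Its sum is at least as large, because the increments of each convex function $t\mapsto G(Z_t)$ do not decrease under a shift to the right. Thus $\ell(Z_{-1},Z_0)\le\ell(Z_0,Z_1)$, as required. □

### 4.2 Mean-deviation dominance

We apply Proposition 2 to the upper contour sets of $\succeq$. Associating a monetary risk measure with each such set is a standard device.$^{(14,16)}$ The first result assumes neither completeness nor continuity.

**Proposition 3:** For a transitive relation $\succeq$ on $\mathcal L^\infty$ that satisfies A2, the following are equivalent:

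(a) $\succeq$ satisfies A12.

(b) There is a $\Lambda$-homogeneous monetary deviation $\mathcal D$ such that, with $u=M-\mathcal D$,
$$M(X)>M(Y),\ u(X)>u(Y)\quad\Rightarrow\quad X\succeq Y.\tag{8}$$

In this case, exactly one $\mathcal D$ as in (b) is controlled by all the others. It satisfies
$$\mathcal D(X)\le\mathcal D(Y)\ \Leftrightarrow\ \lambda\overline X+C+\epsilon\succeq\lambda\overline Y+C\ \text{ for all }\lambda\in\Lambda,\ C\in\mathbb R,\ \epsilon>0.\tag{9}$$

*Proof.* Assume (b), and let $M(X)=M(Y)$. If $u(X)\ge u(Y)$, then (8) gives (2). Otherwise it gives (2) with $X$ and $Y$ interchanged. So (a) holds.

Assume (a). For $W\in\mathcal L^\infty$, put
$$\rho_W(X)=\inf\{t\in\mathbb R:X+t\succeq W\}.$$
By A2 and transitivity, the set in braces is upward closed and contains $\|X\|_\infty+\|W\|_\infty$. Each of its elements satisfies $\|X\|_\infty+t\succeq-\|W\|_\infty$, and so $t\ge-\|X\|_\infty-\|W\|_\infty$. Hence $\rho_W$ is finite. It is also nonincreasing, and $\rho_W(X+C)=\rho_W(X)-C$.

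Consequently, the functionals
$$G_{W,\lambda}(X)=\frac{\rho_W(\lambda\overline X)-\rho_W(0)}{\lambda}=M(X)+\frac{\rho_W(\lambda X)-\rho_W(0)}{\lambda},\qquad W\in\mathcal L^\infty,\ \lambda\in\Lambda,$$
form a family $\mathcal G$ of monetary deviations that satisfies the condition in Proposition 2(c).

The right-hand side of (9) is equivalent to $X\trianglelefteq Y$. Indeed, if it holds, then $\lambda\overline Y+t\succeq W$ implies $\lambda\overline X+t+\epsilon\succeq W$, and so $\rho_W(\lambda\overline X)\le\rho_W(\lambda\overline Y)$. Conversely, if $X\trianglelefteq Y$, take $W=\lambda\overline Y+C$. Then $\rho_W(\lambda\overline X)\le\rho_W(\lambda\overline Y)\le C$, and so $\lambda\overline X+C+\epsilon\succeq W$.

By A12, therefore, $\mathcal G$ is comonotone. Proposition 2 provides a $\Lambda$-homogeneous monetary deviation $\mathcal D$ that satisfies (9). Since $\mathcal D$ controls $G_{Y,1}$ and $\rho_Y(Y)\le0$,
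$$
\begin{aligned}
\rho_Y(X)&\le\rho_Y(X)-\rho_Y(Y)\\
&=G_{Y,1}(X)-G_{Y,1}(Y)-(M(X)-M(Y))\\
&\le[\mathcal D(X)-\mathcal D(Y)]_+-(M(X)-M(Y))\\
&=-\min\{M(X)-M(Y),\,u(X)-u(Y)\}.
\end{aligned}
$$
Under the hypothesis of (8), the last expression is negative, and so $X\succeq Y$. This proves (b).

Finally, let $\mathcal D'$ be any functional as in (b), and let $a>[\mathcal D'(X)-\mathcal D'(Y)]_+$. By (8) for $\mathcal D'$, we have $\lambda\overline X+\lambda a+t\succeq\lambda\overline Y+t$ for all $t$ and all $\lambda\in\Lambda$. Hence $G_{W,\lambda}(X)-G_{W,\lambda}(Y)\le a$. Thus $\mathcal D'$ controls every member of $\mathcal G$, and it controls $\mathcal D$ by Proposition 2(b). Uniqueness was noted after Definition 3. □

For continuous preferences, the deviation extends to unbounded outcomes and remains finite.

**Proposition 4:** Let $\succeq$ be a transitive relation on $\mathcal L^p$ that satisfies A2, A3, and A12. Then the functional singled out in Proposition 3 extends uniquely to a continuous $\Lambda$-homogeneous monetary deviation $\mathcal D:\mathcal L^p\to\mathbb R$. With $u=M-\mathcal D$, all $X,Y\in\mathcal L^p$ satisfy
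$$M(X)\ge M(Y),\ u(X)\ge u(Y)\quad\Rightarrow\quad X\succeq Y,\tag{10}$$
$$\mathcal D(X)\le\mathcal D(Y)\ \Leftrightarrow\ \lambda\overline X+C\succeq\lambda\overline Y+C\ \text{ for all }\lambda\in\Lambda,\ C\in\mathbb R.\tag{11}$$

*Proof.* See the Appendix. □

We call this $\mathcal D$ the *minimal deviation* of $\succeq$, relative to $M$ and $\Lambda$.

### 4.3 Main result

**Proposition 5:** Let $p\in[1,\infty]$, and let $\Lambda$ and $M$ be as in Section 2. For a relation $\succeq$ on $\mathcal L^p$, the following are equivalent:

(a) $\succeq$ satisfies A1–A3 and A12.

(b) $\succeq$ is represented by $U(X)=V(M(X),\mathcal D(X))$, where

- (i) $\mathcal D$ is a continuous $\Lambda$-homogeneous monetary deviation, with range $I$;
- (ii) $V:\mathbb R\times I\to\mathbb R$ is continuous, $V(m,0)=m$, and

$$V(m,d)\le V(m',d')\quad\text{whenever }m\le m'\text{ and }m-d\le m'-d'.\tag{12}$$

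In this case A4 holds. The minimal deviation can be used in (b), and it is a nondecreasing 1-Lipschitz function of every other deviation that can be used there.

*Proof.* Assume (b). Then A1 and A3 are immediate. Condition (12) implies (10). Since $M$ and $M-\mathcal D$ are monotone and $U(C)=C$, axiom A2 follows. If $M(X)=M(Y)$ and, say, $\mathcal D(X)\le\mathcal D(Y)$, then (10) gives (2). So A12 holds.

Assume (a), and let $\mathcal D$ be the minimal deviation. By (10),
$$\max\{M(X),u(X)\}\succeq X\succeq\min\{M(X),u(X)\},$$
which is A4. The sets $\{C:C\succeq X\}$ and $\{C:X\succeq C\}$ are thus nonempty and closed, and they cover $\mathbb R$. They have a common point $U(X)$, which is unique by A2. The functional $U$ represents $\succeq$. It is continuous, because the sets $\{U\ge C\}$ and $\{U\le C\}$ are closed by A3.

By (10), $U(X)$ depends only on $(M(X),\mathcal D(X))$. Every pair $(m,d)\in\mathbb R\times I$ is attained, namely at $\overline X+m$ for any $X$ with $\mathcal D(X)=d$. This defines $V$. We have $V(m,0)=U(m)=m$, and (10) gives (12).

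For fixed $d$, the function $V(m,d)=U(\overline X+m)$ is continuous in $m$. With $\eta=|m-m'|+|d-d'|$, condition (12) yields
$$V(m-\eta,d)\le V(m',d')\le V(m+\eta,d).$$
Hence $V$ is jointly continuous, and (b) holds.

Any other deviation as in (b) satisfies (8). By Proposition 3, it controls $\mathcal D$ on $\mathcal L^\infty$, and by continuity it does so on $\mathcal L^p$. □

Further axioms translate into properties of the minimal deviation and of $V$.

**Proposition 6:** Let $M=E$, let $\succeq$ satisfy A1–A3 and A12, and let $\mathcal D$ be its minimal deviation, with the corresponding function $V$.

(a) A5 holds if and only if $\mathcal D(X)\le\mathcal D(Y)$ whenever $Y$ is a mean-preserving spread of $X$. In this case $\mathcal D$ is law invariant and nonnegative.

(b) If all sets $\{X:X\succeq W\}$ are convex, then $\mathcal D-E$ is a convex risk measure.

(c) A11 holds for all $\lambda\in\Lambda$ if and only if $V$ is strictly decreasing in $d$.

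Suppose in addition that $\Omega$ is atomless and A5 holds.

(d) A10 holds if and only if $\mathcal D$ is quasi-convex.

(e) If A10 holds and $\Lambda=(0,\infty)$, then either $\mathcal D\equiv0$ or $\mathcal D$ is a lower range dominated deviation measure.

*Proof.* See the Appendix. □

### 4.4 Discussion

Condition (12) says that $V$ is nondecreasing in $m$, is nonincreasing in $d$, and satisfies (1) with $K=1$ wherever both sides are defined. Equivalently, the agent likes a higher mean and dislikes a higher value of the monetary risk measure $\mathcal R=\mathcal D-M$. Proposition 5 with $\Lambda=\{1\}$ thus shows that the monotone structure found in Ref. 2 comes from the shift part of A11 alone, even in the weakened form (3).

The representation of Ref. 2 is recovered as follows. Under its axioms, A12 holds with $M=E$ and $\Lambda=(0,\infty)$. Strict risk aversion excludes $\mathcal D\equiv0$. By Proposition 6, $\mathcal D$ is a law-invariant deviation measure with $K\le1$ and $I=[0,\infty)$, and $V$ is strictly decreasing in $d$. For $a>0$,
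$$V(m,d)\le V(m+a,d+a)\le V(m+a,d+aK)<V(m+a,d),$$
which gives both (1) and strict monotonicity in $m$. This argument works for every $p$ and shows that A4 is redundant in Ref. 2.

For positive outcomes, the scaling part of A11 also suffices by itself. Let $\mathcal X_+=\{X\in\mathcal L^\infty:\inf X>0\}$, with the relative topology.

**Proposition 7:** For a relation $\succeq$ on $\mathcal X_+$ that satisfies A1–A3, the following are equivalent:

(a) If $E[X]=E[Y]$ and $X\succ Y$, then $\lambda X\succeq\lambda Y$ for all $\lambda>0$.

(b) $\succeq$ is represented by $F(E[X],H(X))$, where $H:\mathcal X_+\to(0,\infty)$ is monotone and positively homogeneous, and $F$ is continuous and nondecreasing in the componentwise order on the range of $(E,H)$.

*Proof.* Under (b), the hypothesis in (a) forces $H(X)>H(Y)$, and (a) follows from homogeneity.

Conversely, $\xi\mapsto e^\xi$ is a homeomorphism and an order isomorphism from $\mathcal L^\infty$ onto $\mathcal X_+$. The relation it induces on $\mathcal L^\infty$ satisfies A1–A3. By (a), it also satisfies (3) with $\Lambda=\{1\}$ and the mean $M(\xi)=\ln E[e^\xi]$. Take $\mathcal D$ and $V$ from Proposition 5, and put
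$$H(X)=\exp\big((M-\mathcal D)(\ln X)\big),\qquad F(a,b)=V(\ln a,\ln(a/b)).$$
The properties in (b) follow from Definition 2 and Proposition 5(b). □

We make no claim about scaling alone for outcomes that change sign.

## 5. APPLICATIONS OF THE REPRESENTATION

In this section, $M=E$ and $\Lambda=\{1\}$.

### 5.1 Choice of a risk index

Let $S:\mathcal L^p\to\mathbb R$ satisfy $S(X+C)=S(X)$. Call $S$ *compatible with monotonicity* if some relation satisfying A1–A3 has $X\succeq Y\Leftrightarrow S(X)\le S(Y)$ for all pairs with equal means. For continuous law-invariant deviation measures, Propositions 3 and 4 of Ref. 2 identify $K<\infty$ as the condition for a monotone mean-deviation model. The next result treats arbitrary indices.

**Proposition 8:** $S$ is compatible with monotonicity if and only if $h\circ S$ is a continuous monetary deviation for some strictly increasing function $h$ on the range of $S$.

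*Proof.* A relation as in the definition satisfies A12. By (11), its minimal deviation orders r.v.'s in the same way as $S$, so it has the form $h\circ S$. Conversely, use the relation represented by $E-h\circ S$. □

Without subadditivity, lower range domination is no longer sufficient.

**Example 3:** On $\mathcal L^2$, let $S=\min\{\sigma,\Delta\}$, where $\sigma$ is the standard deviation, $\Delta(X)=E[X]-4\int_0^{1/4}q_X(\alpha)\,d\alpha$, and $q_X$ is the quantile function. Then $S$ is continuous, positively homogeneous, and at most $E[X]-\inf X$, but it is not compatible with monotonicity.

*Detail.* Let $Z=-1$ with probability $1/4$, and $Z=0$ otherwise. Then $\sigma(Z)=\sqrt3/4<3/4=\Delta(Z)$. Let $N_n=n^3$ with probability $n^{-4}$, and $N_n=0$ otherwise. Since $\sigma(Z+N_n)\to\infty$ and $\Delta$ is $\mathcal L^1$-continuous, $S(Z+N_n)\to3/4$. If $h$ existed, (4) would give $0<h(1/2)-h(\sqrt3/4)\le1/n$ for all large $n$. □

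**Example 4 (convex penalties):** Let $\varphi:\mathbb R\to[0,\infty)$ be convex and differentiable, with $\varphi(0)=0$ and $\varphi\not\equiv0$. On $\mathcal L^\infty$, the index $S(X)=E[\varphi(X-E[X])]$ is compatible with monotonicity if and only if, for some $k>0$,
$$-k(1+\varphi(z))\le\varphi'(z)\le k\quad\text{for all }z\in\mathbb R.\tag{13}$$
Thus $e^{-z}+z-1$ and $[z]_-^q$, $q>1$, are allowed. The penalty $z^2$ is not, and neither is the purely downside penalty $\exp([z]_-^2)-1$.

*Detail.* Assume (13), and let $X_t=X+tN$ with $N\ge0$. Then
$$\frac{d}{dt}S(X_t)=E[\varphi'(\overline X_t)N]-E[N]\,E[\varphi'(\overline X_t)]\le k(2+S(X_t))E[N].$$
Hence $k^{-1}\ln(1+S/2)$ satisfies (4), and Proposition 8 applies.

Conversely, let $h$ be as in Proposition 8. The range of $S$ is $[0,\infty)$. Put $r=1+\max\{\varphi(-1),\varphi(1)\}$. Suppose that $E[X]=0$, $S(X)\le r$, $N\ge0$, $E[N]=1$, and $L=E[\varphi'(X)(N-1)]>0$. For $a=(r+1)/L$, convexity gives $S(X+aN)\ge r+1$, and (4) gives $h(r+1)-h(r)\le a$. Therefore
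$$L\le L_0:=\frac{r+1}{h(r+1)-h(r)}.$$

Given $z\ne0$, put $\pi=1/(2+|z|+\varphi(z))$. Let $X=z$ with probability $\pi$, and $X=-\pi z/(1-\pi)\in[-1,1]$ otherwise. Then $E[X]=0$ and $S(X)\le r$. Let $N$ be the normalized indicator of the event on which $X$ takes its larger value.

For $z>0$, we get $\varphi'(z)/2\le L\le L_0$. For $z<0$, we get $-\pi\varphi'(z)\le L\le L_0$. By convexity, either $\varphi$ vanishes on $(-\infty,0]$, or $|z|$ is bounded there by a multiple of $1+\varphi(z)$. In both cases (13) follows. □

### 5.2 Group choice and portfolio selection

Since Proposition 4 does not require completeness, it applies to the unanimous choices of a group.

**Proposition 9:** Let $(\succeq_i)$ be a nonempty, possibly infinite, family of relations on $\mathcal L^p$, each satisfying A1–A3. They have representations $V_i(E[X],\mathcal D(X))$ as in Proposition 5(b), with a common $\mathcal D$, if and only if
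$$E[X]=E[Y],\ X\succ_iY\quad\Rightarrow\quad X+C\succeq_jY+C\quad\text{for all }j\text{ and }C.\tag{14}$$

*Proof.* With a common $\mathcal D$, the hypothesis in (14) forces $\mathcal D(X)<\mathcal D(Y)$, and the conclusion follows.

Conversely, let $X\succeq Y$ mean that $X\succeq_iY$ for all $i$. This relation is transitive and satisfies A2 and A3. For an equal-mean pair, either $Y+C\succeq X+C$ for all $C$, or $X+C_0\succ_iY+C_0$ for some $i$ and $C_0$. In the latter case, (14) gives $X+C\succeq Y+C$ for all $C$. So A12 holds.

Proposition 4 now yields one $\mathcal D$ that satisfies (10) for every $\succeq_i$. The construction of $V$ in Proposition 5 uses only A1–A3 and (10), so it applies to each $\succeq_i$. □

Suppose that such a group chooses from a set $\mathcal F$ of portfolio payoffs. Put $\mathcal R=\mathcal D-E$, and assume that $\{(E[X],\mathcal R(X)):X\in\mathcal F\}$ is nonempty and compact. Each member, at any initial wealth, then has an optimal payoff. Among the payoffs with no smaller mean and no larger risk than this one, choose a maximizer of $E-\mathcal R$. It is mean-$\mathcal R$ efficient, and it is still optimal by (10). Hence one efficient frontier, computed for one monetary risk measure, serves all members at all wealth levels.

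## REFERENCES

1. Markowitz HM. Portfolio selection. Journal of Finance, 1952; 7(1):77–91.
2. Grechuk B, Molyboha A, Zabarankin M. Mean-deviation analysis in the theory of choice. Risk Analysis, 2012; 32(8):1277–1292.
3. Rockafellar RT, Uryasev S, Zabarankin M. Generalized deviations in risk analysis. Finance and Stochastics, 2006; 10(1):51–74.
4. Artzner P, Delbaen F, Eber JM, Heath D. Coherent measures of risk. Mathematical Finance, 1999; 9(3):203–228.
5. Quiggin J, Chambers RG. Invariant risk attitudes. Journal of Economic Theory, 2004; 117:96–118.
6. Chambers RG, Quiggin J. Generalized invariant preferences: Two-parameter representations of preferences. Working paper, University of Queensland, 2008.
7. Chambers RG, Grant S, Polak B, Quiggin J. A two-parameter model of dispersion aversion. Journal of Economic Theory, 2014; 150:611–641.
8. Schoch D. Generalised mean-risk preferences. Journal of Economic Theory, 2017; 168:12–26.
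9. Grant S, Polak B. Mean-dispersion preferences and constant absolute uncertainty aversion. Journal of Economic Theory, 2013; 148:1361–1398.
10. Han X, Wang R, Wu Q. Monotonic mean-deviation risk measures. arXiv:2312.01034.
11. Han X, Wang B, Wang R, Wu Q. Risk concentration and the mean-expected shortfall criterion. arXiv:2108.05066.
12. Ebert U. Size and distribution of incomes as determinants of social welfare. Journal of Economic Theory, 1987; 41:23–33.
13. Dutta B, Esteban J. Social welfare and equality. Social Choice and Welfare, 1992; 9:267–276.
14. Föllmer H, Schied A. Stochastic Finance, 4th ed. Berlin: de Gruyter, 2016.
15. Denneberg D. Non-Additive Measure and Integral. Dordrecht: Kluwer, 1994.
16. Drapeau S, Kupper M. Risk preferences and their robust representation. Mathematics of Operations Research, 2013; 38(1):28–62.

## APPENDIX

### Proof of Proposition 4

Apply Proposition 3 to the restriction of $\succeq$ to $\mathcal L^\infty$. For bounded r.v.'s, (10) follows from A3 and from (8) applied to $X+\epsilon$, while (11) follows from (9) and Proposition 1. This settles the case $p=\infty$. Let $p<\infty$, and note that $J=\mathcal D(\mathcal L^\infty)$ is an interval.

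*Existence of limits.* Let bounded $X_n$ converge to $X$ in $\mathcal L^p$. Then $\overline X_n\to\overline X$, since $M$ is continuous. Suppose that $\mathcal D(X_n)$ has no limit in $[-\infty,\infty]$. Because $J$ is an interval, there are bounded $A$ and $B$ with
$$\liminf_n\mathcal D(X_n)<\mathcal D(A)<\mathcal D(B)<\limsup_n\mathcal D(X_n).$$
Applying (11) along two subsequences and passing to the limit by A3, we obtain
$$\lambda\overline B+C\succeq\lambda\overline X+C\succeq\lambda\overline A+C\quad\text{for all }\lambda\in\Lambda,\ C\in\mathbb R.$$
Transitivity and (11) give $\mathcal D(B)\le\mathcal D(A)$, a contradiction.

Thus the limit exists. Interlacing two sequences shows that it depends only on $X$, and we denote it by $\mathcal D(X)$.

*Continuity.* Fix a metric for the topology of $[-\infty,\infty]$. Given $Y_n\to X$ in $\mathcal L^p$, choose bounded $X_n$ such that $\|X_n-Y_n\|_p<1/n$ and $\mathcal D(X_n)$ is within $1/n$ of $\mathcal D(Y_n)$. Then $\mathcal D(X_n)\to\mathcal D(X)$, and hence $\mathcal D(Y_n)\to\mathcal D(X)$. So the extension is continuous, and it is unique by density.

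Shift invariance and $\Lambda$-homogeneity pass to the limit. Truncation at $\pm n$ preserves the order of r.v.'s, so $u=M-\mathcal D$ is monotone on $\mathcal L^p$.

*Finiteness.* As $t\to\infty$, both $\min\{X+t,0\}$ and $\max\{X-t,0\}$ tend to $0$ in $\mathcal L^p$. Since $u$ is continuous and $u(0)=0$, for large $t$ we have
$$u(X)+t\ge u(\min\{X+t,0\})>-1,\qquad u(X)-t\le u(\max\{X-t,0\})<1.$$
Hence $u$ and $\mathcal D$ are finite, and $\mathcal D$ is a monetary deviation.

*Proof of (10).* Let $M(X)\ge M(Y)$, $u(X)\ge u(Y)$, and $\epsilon>0$. Let $X_n$ and $Y_k$ be the truncations of $X$ and $Y$. By continuity and (8), $X_n+\epsilon\succeq Y_k$ for all large $n$ and $k$. Let $k\to\infty$, then $n\to\infty$, and then $\epsilon\to0$. By A3, $X\succeq Y$.

*Proof of (11).* The implication "$\Rightarrow$" follows from (10). Suppose that the right-hand side holds but $\mathcal D(Y)<\mathcal D(X)$. Both values lie in the closure of $J$, so there are bounded $A$ and $B$ with $\mathcal D(Y)<\mathcal D(A)<\mathcal D(B)<\mathcal D(X)$. Then
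$$\lambda\overline B+C\succeq\lambda\overline X+C\succeq\lambda\overline Y+C\succeq\lambda\overline A+C$$
for all $\lambda\in\Lambda$ and $C$. This contradicts (11) for bounded r.v.'s. □

### Proof of Proposition 6

(a) If $Y$ is a mean-preserving spread of $X$, then $\lambda\overline Y+C$ is one of $\lambda\overline X+C$. So A5 and (11) give $\mathcal D(X)\le\mathcal D(Y)$. The converse follows from (10). Identically distributed r.v.'s are mean-preserving spreads of each other, and $X$ is a mean-preserving spread of $E[X]$. This gives law invariance and nonnegativity.

(b) Each $\rho_W$ is convex. Since $E$ is linear, each $G_{W,\lambda}$ is convex as well. By Proposition 2(d), $\mathcal D$ is convex on $\mathcal L^\infty$, and by continuity it is convex on $\mathcal L^p$.

(c) If $V$ is strictly decreasing in $d$, then equal-mean outcomes are ranked by $\mathcal D$, and A11 holds for $\lambda\in\Lambda$. Conversely, assume this form of A11, and suppose that $V(m,d)=V(m,d')$ with $d<d'$. Choose centered $X$ and $Y$ with $\mathcal D(X)=d$ and $\mathcal D(Y)=d'$. Then $Y+m\succeq X+m$, so $\lambda Y+C\succeq\lambda X+C$ for all $\lambda\in\Lambda$ and $C$. By (11), $d'\le d$, a contradiction.

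(d) Let $\mathcal D$ be quasi-convex. By (10), a convex combination of two equal-mean outcomes is at least as good as one of them. This gives A10.

Conversely, assume A10. We claim that
$$E[X]=E[Y],\ X\succeq Y\quad\Rightarrow\quad Z_\theta:=\theta X+(1-\theta)Y\succeq Y\ \text{ for }\theta\in[0,1].\tag{A.1}$$
By Proposition 14 of Ref. 2, the sum of two integrable r.v.'s dominates, in second-order stochastic dominance, the sum of comonotone r.v.'s with the same marginal distributions. The latter sum is therefore a mean-preserving spread of the former. Such comonotone copies exist because $\Omega$ is atomless. By A5, it suffices to prove (A.1) for comonotone $X$ and $Y$.

Suppose that $U(Z_\theta)<U(Y)\le U(Z_1)$. By continuity, $Z_s\sim Y$ for some $s\in(\theta,1]$. The r.v.'s $Z_s$ and $Y$ are comonotone and have equal means, and $Z_\theta=(\theta/s)Z_s+(1-\theta/s)Y$. By A10, $Z_\theta\succeq Y$, a contradiction. This proves (A.1).

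If $\mathcal D(X)\le\mathcal D(Y)$, apply (A.1) to every pair $\lambda\overline X+C$, $\lambda\overline Y+C$. By (11), $\mathcal D(\theta X+(1-\theta)Y)\le\mathcal D(Y)$, so $\mathcal D$ is quasi-convex.

(e) Here $\mathcal D$ is nonnegative, positively homogeneous, and quasi-convex. For $a>\mathcal D(X)$ and $b>\mathcal D(Y)$,
$$\mathcal D\Big(\frac{X+Y}{a+b}\Big)\le\max\{\mathcal D(X/a),\mathcal D(Y/b)\}\le1,$$
so $\mathcal D$ is subadditive. If $\inf X$ is finite, then (4) applied to $X\ge\inf X$ gives $\mathcal D(X)\le E[X]-\inf X$. Otherwise this inequality is trivial.

It remains to show that $\mathcal D\equiv0$ if $\mathcal D(X)=0$ for some nonconstant $X$. We may assume that $E[X]=0$, so that $E[X]_+>0$. Let $E[Z]=0$ and $|Z|\le b$ with $b>0$, and put $\lambda=3b/E[X]_+$. For $|k|<b$,
$$E[Z-k]_+\le2b=\lambda E[X]_+-b\le E[\lambda X-k]_+.$$
For $|k|\ge b$, Jensen's inequality gives $E[Z-k]_+=[-k]_+\le E[\lambda X-k]_+$. Thus $\lambda X$ is a mean-preserving spread of $Z$, and (a) gives $\mathcal D(Z)=0$. By shift invariance and continuity, $\mathcal D\equiv0$. □
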